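\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\RBP}{\mathrm{RBP}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\head}[1]{\par\vskip 3mm\noindent\textbf{#1}~~}
\newcommand{\pend}{\hfill$\blacksquare$\par}

\begin{document}

\title{A direct proof of the breakdown point\\ of penalized regression estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A penalty does not protect a regression estimator from outliers. Zuo (2023) showed that, for an unbounded monotone loss and any non-negative penalty, one contaminated point can carry the estimator beyond all bounds. This article derives that theorem from a single inequality for the fitted residual of the contaminated point. The proof needs no estimate on the clean data, no lower bound for the objective over a ball, and no argument by contradiction. Two of the original hypotheses on the loss turn out to be unnecessary. The same inequality gives the upper bound for the breakdown point of penalized trimmed estimators, with rank and depth trimming treated together. For depth trimming at a fixed cutoff the earlier formula needs a correction, and the exact value is obtained.

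\bigskip
\noindent{\bf Key words and phrases:} penalized regression, finite sample breakdown point, leverage point, least trimmed squares, depth trimmed residuals.

\bigskip
\noindent{\bf Running title:} breakdown of penalized regression
\end{abstract}

\section{Introduction}

\head{Penalized regression, the setting}
Let $\Z=\{(\bs{x}_i',y_i)',\ i=1,\dots,n\}$ be a sample with $\bs{x}_i\in\R^{p-1}$, $y_i\in\R$ and $p>1$. A coefficient vector $\bb\in\R^p$ has residuals
\[
r_i=r_i(\bb)=y_i-(1,\bs{x}_i')\bb .
\]
Ridge regression \cite{HK70}, the lasso \cite{T96}, the elastic net \cite{ZH05} and the LAD-lasso \cite{WLJ07} all minimize an objective of the form
\begin{equation}\label{obj}
O(\bb,\Z)=\frac1n\sum_{i=1}^n\mathcal L(r_i)+g(\bb),
\end{equation}
with a loss $\mathcal L:\R\to[0,\infty)$ and a penalty $g:\R^p\to[0,\infty)$. Tuning parameters are fixed and are absorbed into $g$.

\head{Breakdown, the known results}
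It is classical that one leverage point ruins both least squares and least absolute deviations \cite{RL87}. Alfons, Croux and Gelper \cite{ACG13} treated the $\ell_1$ penalty with a convex symmetric loss. They proved that summing only the $h$ smallest losses, as in least trimmed squares (LTS) \cite{R84}, gives the breakdown point $(n-h+1)/n$. In particular the lasso has breakdown point $1/n$. Related results cover penalized MM-estimators \cite{SY17} and a ridge-penalized LTS under cellwise contamination \cite{RR26}.

Zuo \cite[Theorem 2.1]{Z23} extended the value $1/n$ to every non-negative penalty and every loss that vanishes at zero, is non-decreasing on $(0,\infty)$ and tends to infinity. This is the theorem announced in the abstract of \cite{Z23} and listed first among its contributions, and it is our main subject. A companion result \cite[Theorem 4.2]{Z23} concerns rank trimming and the depth trimming of \cite{ZZ23}.

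The proofs in \cite{Z23} follow the scheme of \cite{ACG13}. One assumes that the estimator stays in a ball and places a remote point on a steep hyperplane. The objective at that hyperplane is bounded above in terms of the largest clean covariate and response. The objective is then bounded below throughout the ball, and the constants are matched to give a contradiction. For trimmed estimators the computation is repeated, with a separate case for each trimming rule.

Two questions arise. \textbf{(i)} Are these estimates needed? \textbf{(ii)} Can one argument handle both untrimmed and trimmed objectives?

This article (i) proves the main theorem of \cite{Z23}, under weaker hypotheses, by bounding one residual of the estimator; (ii) reduces the upper bound for trimmed estimators to the same inequality by counting; and (iii) finds the exact breakdown point of depth trimming at a fixed cutoff. The contaminating point, the comparison with its hyperplane, and the comparison with $\bb=\bs0$ for lower bounds are all due to \cite{ACG13}. The simplification lies in how breakdown is deduced from them.

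Section \ref{sec.2} presents the main theorem and compares the proofs. Section \ref{sec.3} deals with trimming, and Section \ref{sec.4} discusses the scope of the results. The proofs, which use no outside results, are collected in the Appendix.

\section{Robustness of untrimmed penalized estimators}\label{sec.2}

\head{The measure of robustness}

\head{Definition} \cite{DH83} The \emph{replacement breakdown point} of an estimator $\T$ at $\Z$ is
\[
\RBP(\T,\Z)=\min\Big\{\frac mn:\ 1\le m\le n,\ \ \sup_{\widetilde\Z}\|\T(\widetilde\Z)-\T(\Z)\|_2=\infty\Big\},
\]
where $\widetilde\Z$ runs over all samples obtained by changing $m$ points of $\Z$. \pend

\medskip
A minimizer need not exist or be unique. To avoid both issues, we say that $\T$ \emph{minimizes} a non-negative objective $O$ if, for every sample $\widetilde\Z$,
\begin{equation}\label{min}
O(\T(\widetilde\Z),\widetilde\Z)\le O(\bs b,\widetilde\Z)+1\qquad\text{for all }\bs b\in\R^p .
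\end{equation}
Such a $\T$ always exists, and every selection of exact minimizers qualifies.

\head{The main result}

\head{Theorem 2.1} Suppose that $\mathcal L(s)\to\infty$ as $s\to+\infty$, and let $\T$ minimize (\ref{obj}). Then, for every sample $\Z$,
\[
\RBP(\T,\Z)=1/n .
\]
\noindent\textbf{Proof:} given in the Appendix. \pend

\head{Remarks 2.1}

\textbf{(i)} The theorem contains \cite[Theorem 2.1]{Z23}, which also assumes that $\mathcal L(0)=0$ and that $\mathcal L$ is non-decreasing on $(0,\infty)$.

\textbf{(ii)} The idea is that sliding a point along a hyperplane does not change the objective at that hyperplane. This constant value need not be estimated. Whatever it is, it bounds the loss of the point at the fitted coefficients, and so it bounds the fitted residual from above. The fit must therefore rise with the point.

\textbf{(iii)} This removes the bounds on the clean data, both uses of monotonicity, and the estimate over a ball with its norm comparisons and dimension-dependent constants. It also closes a gap. The proof in \cite{Z23} bounds $\mathcal L(r_i)$ by the value of $\mathcal L$ at an upper bound for $|r_i|$. For negative $r_i$ the stated hypotheses do not justify this step, and it can fail for a quantile loss of level below $1/2$.

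\textbf{(iv)} The use of remote points on steep hyperplanes cannot be avoided. Take $\mathcal L(s)=|s|$ and $g(\bb)=\|\bb\|_2^2$, put $\bs v_i=(1,\bs x_i')'$, and let the first point be the contaminated one. Taking $\bs b=\bs0$ in (\ref{min}) gives $\|\T\|_2^2\le\|\T\|_2\max_i\|\bs v_i\|_2+1$, so breakdown requires unbounded $\bs x_1$. Taking $\bs b=y_1\bs v_1/\|\bs v_1\|_2^2$, which fits the first point exactly, shows that $|y_1|/\|\bs v_1\|_2$ must be unbounded as well. \pend

\section{Robustness of trimmed penalized estimators}\label{sec.3}

\head{Definition of the estimators}
Now consider
\begin{equation}\label{trim}
O(\bb,\Z)=\frac1n\sum_{i=1}^n w_ir_i^2+g(\bb),\qquad g(\bb)\to\infty\ \text{ as }\|\bb\|_2\to\infty ,
\end{equation}
where the weights $w_i\in\{0,1\}$ are functions of $\bs r=(r_1,\dots,r_n)'$. A residual of weight one is said to be \emph{kept}. The penalties $\lambda_1\|\bb\|_\gamma^\gamma+\lambda_2\|\bb\|_2^2$ of \cite{Z23}, with $\lambda_1,\lambda_2\ge0$, $\lambda_1+\lambda_2>0$ and $1\le\gamma\le2$, are all allowed.

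\emph{Rank trimming} keeps $r_i$ if $r_i^2$ is at most the $h$th smallest squared residual. \emph{Depth trimming} \cite{ZZ23} with cutoff $\alpha\ge1$ keeps $r_i$ if
\begin{equation}\label{depth}
|r_i-\Med(\bs r)|\le\alpha\,\sigma(\bs r).
\end{equation}
Here $\Med$ is the median, taken as the midpoint of the two middle values when $n$ is even. The scale $\sigma(\bs r)$ is $\MAD(\bs r)$, the median of the $|r_i-\Med(\bs r)|$, except that $\sigma(\bs r)=1$ when at least $\lceil n/2\rceil$ residuals coincide.

For both rules, \cite[Theorem 4.2]{Z23} states the breakdown point $(n-k+1)/n$, where $k=\sum_iw_i$ and $\lceil n/2\rceil\le k\le n$. Under (\ref{depth}), however, $\sum_iw_i$ varies with $\bb$ and with the sample. One can hold either $k$ or $\alpha$ fixed, and we treat both readings.

\head{A fixed number of kept residuals}
Given a center $c$, let $d$ be the $k$th smallest of the distances $|r_i-c|$. A \emph{$k$-trimming about $c$} keeps all residuals at distance less than $d$, none at distance more than $d$, and at least $k$ in total. Rank trimming is an $h$-trimming about $0$, even when there are ties. Depth weights that sum to $k$ form a $k$-trimming about the median.

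\head{Theorem 3.1} Let $\T$ minimize (\ref{trim}), where the weights are a $k$-trimming about $0$ with $1\le k\le n$, or about $\Med(\bs r)$ with $n/2<k\le n$. Then, for every sample $\Z$,
\[
\RBP(\T,\Z)=(n-k+1)/n .
\]
\noindent\textbf{Proof:} given in the Appendix. \pend

\medskip
The upper bound comes from applying the proof of Theorem 2.1 to several copies of the same point.

\head{Lemma 3.1} Let $\T$ minimize $Q(\bs r)+g(\bb)$, with $Q$ and $g$ finite and non-negative. Suppose that $Q(\bs r)\ge\phi(r_1)$ whenever $r_1=\dots=r_m$, where $\phi(s)\to\infty$ as $s\to+\infty$. Then $\RBP(\T,\Z)\le m/n$.

\medskip
\noindent\textbf{Proof:} given in the Appendix. \pend

\head{A fixed cutoff}
Say that a set of sample points has an \emph{exact fit} if all their residuals vanish at some $\bb$.

\head{Theorem 3.2} Let $\T$ minimize (\ref{trim}) under the rule (\ref{depth}), with $\alpha\ge1$ fixed. If $n$ is even and every set of $n/2$ points of $\Z$ has an exact fit, then $\RBP(\T,\Z)=(n/2+1)/n$. In all other cases
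\[
\RBP(\T,\Z)=\lceil n/2\rceil/n .
\]
\noindent\textbf{Proof:} given in the Appendix. \pend

\head{Remarks 3.1}

\textbf{(i)} Theorem 3.1 covers the whole range of $k$ in \cite[Theorem 4.2]{Z23}, except for depth trimming with $n$ even and $k=n/2$. There the formula is false in general. The last paragraph of the Appendix shows that $n/2$ replacements suffice whenever some $n/2$ sample points have no exact fit. This is so for every sample in general position with $n>2p$.

\textbf{(ii)} For fixed $\alpha$ the breakdown point does not depend on $\alpha$. It agrees with the formula of \cite{Z23} for odd $n$, $\alpha=1$ and $k=(n+1)/2$, but it can differ for larger $\alpha$. Take $n=5$, all $\bs x_i=\bs0$, responses $-2,-1,0,1,2$ and $\alpha=2$. All five residuals are kept at every $\bb$, so the formula gives $1/5$. The true value is $3/5$. \pend

\section{Concluding discussions}\label{sec.4}

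One inequality accounts for the breakdown of untrimmed and trimmed penalized estimators. It does not require the objective to be a sum of losses. For instance, Lemma 3.1 with $Q(\bs r)=\|\bs r\|_2$, $m=1$ and $\phi(s)=s$ gives the breakdown point $1/n$ for the square-root lasso \cite{BCW11}.

\head{What is not covered}
We have not reproved the other results of \cite{Z23}, in particular its Theorem 5.1, the main result of its section on prediction. That theorem bounds the sum of squared prediction errors over the kept points by $2\lambda_1\sqrt p\,\|\bb_0\|_2+\lambda_2\|\bb_0\|_2^2$ plus a term that vanishes with the noise level, where $\bb_0$ is the true parameter.

As printed, that bound cannot hold. Take $n=25$, $p=2$, all $x_i=0$, $\bb_0=(1,0)'$, $\gamma=1$, $\lambda_1=4$, $\lambda_2=0$, and let the Gaussian noise level tend to zero. The kept set does not depend on $\bb$ and almost surely has at least $13$ elements. Once all $|y_i|\le3/2$, the exact minimizer is $\bs0$. The error is then at least $13$, while the bound tends to $8\sqrt2<12$. A factor $1/n$ appears to be missing. The derivation also treats the kept set as independent of the errors, and we make no claim about the rescaled bound.

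\section*{Appendix: proofs}

\head{Proof of Theorem 2.1}
Fix $\kappa>0$ and let $\bs b=(0,\kappa,0,\dots,0)'$. Form $\Z_t$ by replacing the first point of $\Z$ with $\bs x=(t,0,\dots,0)'$, $y=\kappa t$. The new point has residual zero at $\bs b$, so $C:=O(\bs b,\Z_t)+1$ does not depend on $t$.

Choose $t\ge1$ such that $\mathcal L(s)/n>C$ for all $s\ge t$, and put $\bb=\T(\Z_t)$. Every term of the objective is non-negative, so
\begin{equation}\label{key}
\mathcal L(\kappa t-\beta_1-t\beta_2)/n\ \le\ O(\bb,\Z_t)\ \le\ C .
\end{equation}
Hence $\kappa t-\beta_1-t\beta_2<t$, and dividing by $t$ gives $|\beta_1|+|\beta_2|>\kappa-1$. Since $\kappa$ is arbitrary, one point breaks $\T$ down. \pend

\head{Proof of Lemma 3.1}
In the proof above, replace each of the first $m$ points by the new point, and write $\phi$ for $\mathcal L/n$. The residual vector at $\bs b$ still does not depend on $t$. The first $m$ residuals coincide at every $\bb$, so the first inequality in (\ref{key}) holds by hypothesis. The rest is unchanged. \pend

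\head{Proof of Theorem 3.1}
At most $n-k$ residuals are discarded. So if the first $n-k+1$ are equal, one of them is kept. Lemma 3.1 with $\phi(s)=s^2/n$ gives $\RBP(\T,\Z)\le(n-k+1)/n$.

Conversely, let $M=\max_i|y_i|$ for the original sample, and let $\widetilde\Z$ have at most $n-k$ replaced points. At $\bb=\bs0$, at least $k$ residuals lie in $[-M,M]$. So does the center $c$, because either $c=0$ or $c$ is the median and $k>n/2$. Thus $d\le2M$, and every kept residual lies in $[-3M,3M]$. By (\ref{min}),
\[
g(\T(\widetilde\Z))\le9M^2+g(\bs0)+1 .
\]
Since $g\to\infty$, this bounds $\T(\widetilde\Z)$ uniformly in $\widetilde\Z$. \pend

\head{Proof of Theorem 3.2}
Let $m$ be the number of replaced points, and let $M$ be as above.

\medskip
\noindent\textbf{(i)} \emph{$m>n/2$: breakdown.} If $m$ residuals are equal, they equal the median and are kept. Lemma 3.1 applies with $\phi(s)=s^2/n$.

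\medskip
\noindent\textbf{(ii)} \emph{$m<n/2$: no breakdown.} At $\bb=\bs0$, more than half of the residuals lie in $[-M,M]$. Hence $|\Med|\le M$ and $\sigma\le2M+1$, and kept residuals are at most $M+\alpha(2M+1)$ in absolute value. As before, (\ref{min}) bounds $g(\T)$ and therefore $\T$.

\medskip
This settles odd $n$. For even $n$ it remains to decide $m=n/2$. Note that the two middle residuals are equally far from the median, and that no residual is nearer.

\medskip
\noindent\textbf{(iii)} \emph{$m=n/2$, and every set $H$ of $m$ original points has an exact fit $\bs b_H$: no breakdown.} Let $H$ be the set of unchanged points. At $\bs b_H$ at least $n/2$ residuals vanish, so $\sigma=1$ and one of the two middle residuals is $0$. If any residual is kept, then so is $0$. In that case $|\Med|\le\alpha$, and all kept residuals lie in $[-2\alpha,2\alpha]$. Whether or not any is kept, (\ref{min}) gives $g(\T)\le4\alpha^2+\max_Hg(\bs b_H)+1$.

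\medskip
\noindent\textbf{(iv)} \emph{$m=n/2$, and some set $H$ of $m$ original points has no exact fit: breakdown.} The residuals in $H$ are never all equal, since a change of intercept would then give an exact fit. In particular $m\ge2$.

Suppose that $\|\T\|_2\le B$ under all replacements of $m$ points. Put $\kappa=B+1$, and form $\Z_t$ by replacing the points outside $H$ with $\bs x=(jt,0,\dots,0)'$, $y=\kappa jt$, for $j=1,\dots,m$ and $t>0$. At $\bb=\T(\Z_t)$ the residuals in $H$ are bounded uniformly in $t$. The new residuals $jt(\kappa-\beta_2)-\beta_1$ are distinct and at least $t-B$, so for large $t$ they exceed all those in $H$.

Then no $m$ residuals coincide, and $\sigma=\MAD$. The smallest new residual is a middle one, so it lies within $\MAD$ of the median and is kept. Thus, with $\bs b=(0,\kappa,0,\dots,0)'$,
\[
(t-B)^2/n\le O(\bs b,\Z_t)+1
\]
for all large $t$. The right side does not depend on $t$, a contradiction. \pend

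\medskip
In (iv), at most $m$ residuals attain the smallest distance from the median: the smallest new one, and at most $m-1$ from $H$. Every $m$-trimming about the median therefore keeps them all, and the same contradiction follows. This proves the claim in Remarks 3.1(i).

\end{document}
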